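# Argument Reduction by an Arbitrary Real Constant: Five Fused-Multiply-Adds Suffice, and Four Do Not in Large Precisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cody & Waite reduction evaluates $x-zC$ by splitting $C$ into floating-point numbers, and the number of pieces it needs depends on the worst cases of $C$. We ask what an accurate result costs when nothing is assumed about $C$. We work in binary arithmetic of precision $p\ge5$, with rounding to nearest and an unbounded exponent range. One sequence of five instructions, with four precomputed constants, evaluates $x-zC$ with relative error at most $6\cdot2^{-p}$ for every real $C$ and all floating-point $x$ and $z$. For all large $p$, five is optimal. There is a constant $C$ for which every straight-line program of four additions, multiplications or fused-multiply-adds loses a fixed fraction of the $p$ bits on some pair $(x,z)$, whatever constants it stores.

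**Keywords.** Argument reduction, `fma`, relative error, lower bound.

## I. Introduction

The evaluation of an elementary function usually starts by replacing its argument $x$, a floating-point number (FPN), with

$$r=x-zC. \tag{1}$$

Here $C$ is a real constant such as $\pi/2$ or $\ln 2$, and $z$ is an FPN close to $x/C$. Cody and Waite [1] write $C\approx C_1+\dots+C_n$ and subtract the products $zC_i$ in turn. With a fused-multiply-add (`fma`), $C_1$ can fill almost a whole significand. Boldo, Daumas and Li [2], continuing [3], proved under mild hypotheses that $x-zC_1$ is exact for a $(p-2)$-bit $C_1$. They also gave a nine-operation second step that returns $x-zC_1-zC_2$ exactly as a sum of two FPNs.

Exact steps do not guarantee a small relative error in (1), and [2] leaves that matter to a separate analysis for each function. The analysis consists in finding the arguments closest to the multiples of $C$ [4], [5], and then storing enough bits of $C$. Recent error bounds, such as those of Ly [6], still rest on it.

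No fixed number of pieces is enough for all constants. A sum of $n$ FPNs is a sum of at most $np$ signed powers of two. In a shortest such representation no term exceeds twice the sum, so these sums form a closed set of dyadic numbers. They therefore stay at a positive distance from $5/3$. As $C$ tends to $5/3$, even the exact value of $5-3(C_1+\dots+C_n)$ approximates $5-3C$ with unbounded relative error.

This raises the question studied here. *Once $z$ is known, how many instructions are needed to evaluate (1) with small relative error, if $C$ may be any real number and precomputation is free?* We show that five suffice (Theorem 3). We also show that four do not when the precision is large and the program must handle all pairs $(x,z)$ (Theorem 4). The algorithm expands a nearby fraction $P/Q$ instead of $C$, and it uses one deliberately unfused product to obtain an exact zero when $x/z=P/Q$.

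Several earlier results are related. Brisebarre and Muller [7] multiply by a real constant in two instructions, but their problem has no addend and hence no cancellation. Kahan's determinant algorithm evaluates $Qx-Pz$ with relative error at most $2\cdot 2^{-p}$ in four instructions when $P$ and $Q$ are FPNs [8]. Using it in $(Qx-Pz)/Q-z(C-P/Q)$ would cost six. Splitting real coefficients into a rational part and a small remainder is a classical idea, developed notably by Frank and Tardos [9]. That a rounded product can undo the rounding of a quotient is also classical [10, Theorem 7].

Among lower bounds, the minimality of 2Sum was established by exhaustive search over programs made of additions and subtractions [11]. The impossibility results of [12] treat rounding errors as arbitrary small perturbations. We know of no earlier optimal instruction count for argument reduction.

Section II gives two facts about rounding. Section III presents the algorithm and its constants. Section IV bounds its error and states the lower bound, which is proved in Section V. Section VI concludes.

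**Notation.** FPNs are binary, with $p$ bits and an unbounded exponent range. We set $u=2^{-p}$ and write $\circ(a)$ for $a$ rounded to nearest, ties to even. An *instruction* computes $\circ(\pm ab\pm c)$, which includes addition and multiplication. A *program* is a list of instructions whose operands are $x$, $z$, earlier results or FPN constants. Sign changes are free. For a nonzero FPN $f$, $\operatorname{odd}(f)$ is the odd integer such that $|f|/\operatorname{odd}(f)$ is a power of two.

## II. Exact Rounding Theorems

We freely use two standard facts. A multiple of $2^e$ of magnitude at most $2^{p+e}$ is an FPN, and rounding any multiple of $2^e$ gives a multiple of $2^e$.

**Theorem 1.** *If $f$ is an FPN and $|\xi-f|\le u|f|/2$, then $\circ(\xi)=f$.*

The neighbors of a nonzero $f$ are at distance more than $u|f|$, with one exception. When $|f|$ is a power of two, the neighbor toward zero is at distance exactly $u|f|$, and that tie goes to $f$.

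A rounded constant may have a relative error close to $u$, which is twice too large for Theorem 1. The next theorem recovers the factor of two.

**Theorem 2.** *Let $0<b<1$. At least one of $b$ and $1-b$ is rounded with relative error at most $u/2$.*

We may assume $b\le1/2$. Let $\phi u/2$, with $0\le\phi\le1$, be the distance from $b$ to the nearest multiple of $u$. It is the same for $1-b$. The multiples of $u$ in $[1/2,1]$ are FPNs, so $1-b$ qualifies if $\phi\le1-b$. Otherwise, $b$ lies at distance $(1-\phi)u/2<bu/2$ from an odd multiple of $u/2$ in $[0,1/2]$. That multiple is an FPN, so $b$ qualifies.

## III. About the Algorithm and Its Constants

**Algorithm 1 (Reduction).**

$$
\begin{aligned}
r_1&=\circ(x-zC_1), & r_2&=\circ(r_1-zC_2), & t&=\circ(zC_3),\\
r_3&=\circ(r_2-t), & r_4&=\circ(r_3-zC_4).
\end{aligned}
$$

The product $zC_3$ must not be fused with the subtraction that follows it.

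The case $C=0$ is trivial, and a factor $\pm2^e$ in $C$ can be passed on to the four constants. So we assume $1\le C<2$. We call $C$ *hard* if there are integers $P$ and $Q$ with

$$0<Q<2^p,\qquad |QC-P|<u/16, \tag{2}$$

and *ordinary* otherwise. The fraction $P/Q$ in (2) lies in $[1,2]$ and is a convergent of $C$.

**Algorithm 2 (Computation of the constants).**

- If $C$ is ordinary, let $C_1$ be a multiple of $2u$ nearest to $C$, and let $C_2$ be a multiple of $u^2$ nearest to $C-C_1$. Set $C_0=C_1+C_2$ and $B=0$.
- If $C$ is hard, set $C_0=P/Q$ and let $C_1$ be a multiple of $2u$ nearest to $C_0$. Choose a multiple $C_2$ of $u^2$ such that $B=C_0-C_1-C_2$ satisfies $|B|<u^2$ and $|\circ(B)-B|\le u|B|/2$.
- In both cases set $C_3=\circ(B)$ and $C_4=\circ(\varepsilon)$, where $\varepsilon=C-C_0$.

In the hard case, either $B=0$ is possible, or the two candidates for $B$ are $bu^2$ and $-(1-b)u^2$ with $0<b<1$. Theorem 2 then says that one of them is suitable. In both cases $|C_0-C_1|\le u$ and $|C_2|\le u$, so $C_1$ and $C_2$ are FPNs.

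For an example in single precision, take $C$ very close to $8/5$. We obtain

$$C_1=13421773\cdot2^{-23},\quad C_2=-6710886\cdot2^{-48},\quad C_3=-13421773\cdot2^{-73}.$$

With $x=8$ and $z=5$, we get $r_1=-2^{-23}$, $r_2=t=-2^{-47}$ and $r_3=0$. Fusing the third product would leave $r_3=2^{-73}$, which may be far larger than $8-5C$.

For ordinary constants $C_3=0$, and only three instructions remain. Summing over $Q$ in (2) shows that the hard constants have measure less than $1/8$ in $[1,2)$.

## IV. Main Results

We now bound the error of Algorithm 1 for $p\ge5$. The case $z=0$ is trivial. After scaling both inputs by $\pm2^e$, we may assume that $z$ is an integer with $2^{p-1}\le z<2^p$. Set $\rho=x-zC_0$, so that $r=\rho-z\varepsilon$. With $e_1$ and $e_2$ the first two rounding errors,

$$r_1=\rho+z(C_0-C_1)+e_1,\qquad r_2=\rho+zB+e_1+e_2 .$$

If $|\rho|\le1$, then $x>1$ and $x-zC_1$ is a multiple of $2u$ of magnitude below 2, so $e_1=0$. Otherwise $|e_1|\le u(|\rho|+1)\le2u|\rho|$. If $|\rho+zB|\le u$, then $e_1=0$ and $\rho+zB$ is a multiple of $u^2$, so $e_2=0$. Note also that a non-integer $x$ is at most $2^{p-1}-1/2$.

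*a) Hard constants, $\rho=0$.* Here $r_2=zB$ exactly, so $zB$ is an FPN. Since $|zC_3-zB|\le u|zB|/2$, Theorem 1 gives $t=zB$. Hence $r_3=0$ and $|r_3-zC_4-r|\le u|r|$.

*b) Hard constants, $\rho\ne0$.* If $x$ is an integer, then $|\rho|\ge1/Q$. If not, then $|\rho|\ge z-2^{p-1}+1/2\ge zu$. In both cases $|\rho|>u$ and $|\rho|\ge zu/Q$, so (2) gives $|z\varepsilon|\le|\rho|/16$.

We have $|zC_3-zB|\le u^2/2$ and $|zC_3|<u$, so $|t-zB|\le u^2$. Also $|e_2|\le u(|\rho|+u+|e_1|)$. Therefore $|r_2-t-\rho|$ is at most $u|\rho|+2u^2\le3u|\rho|$ when $|\rho|\le1$, and at most $(3u+4u^2)|\rho|$ when $|\rho|>1$. It follows that $|r_3-\rho|\le(4u+8u^2)|\rho|$, and

$$|r_3-zC_4-r|\le\Big(4u+8u^2+\frac u{16}\Big)\frac{16}{15}\,|r|\le4.6\,u|r|.$$

*c) Ordinary constants.* Here $r_3=r_2$, and $|r|\ge u/16$ whether or not $x$ is an integer. Since $|\varepsilon|\le u^2/2$, we have $|\rho-r|<u/2$ and $|z(C_4-\varepsilon)|\le u^2/4$. There are three ranges.

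- If $|\rho|\le u$, then $r_3=\rho$.
- If $u<|\rho|\le1$, then $|r|>u/2$ and $|r_3-\rho|\le u|\rho|\le2u|r|$.
- If $|\rho|>1$, then $|r|>1-u/2$ and $|r_3-\rho|\le(3u+2u^2)|\rho|$.

In each range $|r_3-zC_4-r|\le4u|r|$.

After the last rounding, the relative error is at most $5.6u+4.6u^2<6u$. We have proved the following.

**Theorem 3.** *Assume*

- *$p\ge5$ and the exponent range is unbounded,*
- *$C$ is any real number, and $C_1,\dots,C_4$ are chosen as in Section III,*
- *$x$ and $z$ are any FPNs.*

*Then Algorithm 1 returns $r_4$ with $|r_4-(x-zC)|\le6u\,|x-zC|$.*

Thus fewer than three bits are lost, however deep the cancellation. No relation between $x$ and $z$ is required, so the quotient $z$ of [2] may be used. The next theorem shows that the instruction count cannot be lowered in general.

**Theorem 4.** *There are constants $\eta>0$ and $p_0$ with the following property. Assume*

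- *$p\ge p_0$,*
- *the exponent range is unbounded.*

*Then there is a positive integer $Q$ such that, for*

$$C=\frac53+\frac1{3Q}+\sqrt2\cdot2^{-p^2},$$

*every program of at most four instructions evaluates $x-zC$ with relative error greater than $2^{\eta p}u$ for some FPNs $x$ and $z$.*

The program may depend on $C$ and $p$ in any way, and it may multiply variables together.

## V. Showing That Four Instructions Are Not Enough

We first reduce to linear programs. We then show that some intermediate result must vanish exactly at the worst input. Finally we show that this can be arranged for only a few values of $Q$.

### A. The test points

Call $Q$ *admissible* if $Q\equiv1\pmod3$ and $0.22\le Qu\le0.23$. Set $P=(5Q+1)/3$ and $\varepsilon=\sqrt2\cdot2^{-p^2}$, so that $C=P/Q+\varepsilon$. The *test points* are

$$v_k=(x_k,z_k)=(P-5k,\;Q-3k),\qquad 0\le k\le k_*=\lfloor2^p/300\rfloor .$$

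They lie on the line $3x-5z=1$, and

$$x_k-z_kC=k/Q-\varepsilon z_k. \tag{3}$$

For large $p$ and every FPN $c$,

$$|x_k+cz_k|\ge1/200,\qquad|z_k+cx_k|\ge1/200. \tag{4}$$

This is clear unless $|c|>1/2$, in which case $c$ is a multiple of $u$. Then $3(x_k/z_k+c)/u$ is an integer plus $2^p/z_k\in[4.3,4.8]$. Likewise $5(z_k/x_k+c)/u$ is an integer minus $2^p/x_k\in[2.6,2.9]$.

### B. Reduction to linear programs

A *variable* is an input or one of the results $y_1,y_2,\dots$. A program is *linear* if each instruction has one of two forms:

- a *scaling* $\circ(\gamma a)$, with $a$ a variable and $\gamma\ne0$ a real constant;
- a *combination* $\circ(ca\pm b)$, with $a,b$ distinct variables and $c\ne0$ an FPN constant.

In linear programs we allow ties to be broken arbitrarily.

**Theorem 5.** *Assume that a program of at most four instructions has relative error at most $E<1$ at the points $2^Mv_k$ for all large $M$. Then some linear program of at most four instructions, all of which are used, has relative error at most $E$ at the points $v_k$.*

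Take a shortest program satisfying the assumption, and omit the terms that have a zero constant factor. By minimality every instruction is used, none has only constant operands, and none vanishes at all the points $2^Mv_k$ for large $M$.

Give degree 0 to constants and degree 1 to inputs. A product has the sum of the degrees of its factors, and a result has the largest degree of its terms. By induction, for large $M$ each result at $2^Mv_k$ equals $2^{dM}\bar y$. Here the FPN $\bar y$ and the integer $d$ do not depend on $M$, and $d$ is at most the degree. Call the result *regular* at $v_k$ if $\bar y=0$ or $d$ equals the degree.

An instruction with regular operands can be irregular only where a term of strictly larger degree than the other vanishes. Thus $y_1$ is regular everywhere, and by (4) it vanishes nowhere. Hence $y_2$ is regular everywhere, and $y_3$ is regular wherever $y_2\ne0$.

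Suppose that the output has degree at least 2. By accuracy it is irregular everywhere. So the last instruction has a term $T$ of top degree that vanishes wherever the operands are regular.

With three instructions, $T$ vanishes everywhere. With four, take a point where $y_2\ne0$. There $T=0$, so $y_3=0$, although no operand of $y_3$ vanishes. The two terms of $y_3$ therefore have equal degree, so $y_3$ is regular everywhere, and again $T$ vanishes everywhere. Then either an earlier result vanishes everywhere, or the last instruction merely copies its addend. Both contradict minimality.

Every result thus has degree 1. Divide all results by $2^M$ and let $M\to\infty$. The constant terms disappear, and each limit is an FPN nearest to the corresponding linear expression in the earlier limits. An expression $ca\pm a$ counts as a scaling. This proves Theorem 5.

### C. Counting conventions

Suppose that Theorem 4 is false. Then, for infinitely many $p$, every admissible $Q$ has a linear program with relative error $2^{o(p)}u$ on its test points. We use the following notation, with bounds uniform in $Q$ and $k$:

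- $A\lesssim B$, or $A=\tilde O(B)$, means $|A|\le2^{o(p)}|B|$;
- $A\asymp B$ means $A\lesssim B\lesssim A$;
- $A\ll B$ means $|A|\le2^{-\nu p}|B|$ for some constant $\nu>0$.

Finitely many times, we will pass to a subsequence of $p$ and to a subset of $2^{p-o(p)}$ values of $Q$. Any quantity with $2^{o(p)}$ possible values, such as the shape of the program, may therefore be assumed *fixed*, meaning independent of $Q$. We may also assume that $A\lesssim B$ or $B\ll A$: fix $\lfloor\log_2|A/B|\rfloor$, clipped to $[0,p]$, and make its ratio to $p$ converge. We reach a contradiction whenever $Q$ is confined to $\ll2^p$ values.

An integer is *small* if it is $\lesssim1$. A number is *simple* if it is a power of two times a ratio of nonzero small integers. A simple number whose binary logarithm is $O(p)$ may be assumed fixed. An FPN $f$ is *short* if $\operatorname{odd}(f)\lesssim1$, and *long* if $\operatorname{odd}(f)\gtrsim2^p$. We need four facts.

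**(F1)** If $y=\circ(ca\pm b)\ne0$ and $X=\max(|ca|,|b|)$, then $X\operatorname{odd}(y)\le2^{p+2}\operatorname{odd}(c)\,|y|$.

This is clear if $|y|\ge X/4$. Otherwise both terms exceed $X/2$ in magnitude. They are then multiples of a power of two greater than $X/(2^{p+1}\operatorname{odd}(c))$, and so is $y$.

**(F2)** An FPN whose odd part determines $Q$ up to $2^{o(p)}$ choices is long. This applies to an FPN of the form $2^e\gamma Q^{\pm1}(1+\tilde O(u))$ with $\gamma\neq0$ fixed.

**(F3)** If $ca\pm b=0$ with $a,b,c\ne0$, then $\operatorname{odd}(c)\operatorname{odd}(a)=\operatorname{odd}(b)<2^p$. In particular, if $a$ is long, then $c$ is short and $a/b$ is simple.

**(F4)** A nonzero integer of size $2^{O(p)}$ has $2^{o(p)}$ divisors [13, Theorem 315].

### D. Variables along the test points

Call a variable *primary* if it is an input or is computed directly from inputs. Since $x_k=(5z_k+1)/3$, a primary variable $w$ satisfies

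$$w(v_k)=\sigma\,(z_k+\kappa+O(1)),$$

where the slope $\sigma$ and the offset $\kappa$ are given, up to the sign of $w$, by the following table.

| Expression | $\sigma$ | $\kappa$ |
|---|---|---|
| $\gamma z$ | $\gamma$ | $0$ |
| $\gamma x$ | $5\gamma/3$ | $1/5$ |
| $x+cz$ | $(5+3c)/3$ | $1/(3\sigma)$ |
| $z+cx$ | $(3+5c)/3$ | $1/5-1/(5\sigma)$ |

In the last two rows, $3\sigma/u$ is a nonzero integer whenever $|\sigma|<1/10$, so $|\sigma|\ge u/3$. It follows that $|z_k+\kappa|$ lies between two constant multiples of $2^p$. For the lower bound, this is clear if $|\kappa|\le2^p/10$; otherwise $\sigma=O(u)$ and (4) applies.

For a variable $y$ with $y(v_0)\ne0$, set

$$\delta(y)=\max_k\left|\frac{y(v_k)}{y(v_0)}-\frac{z_k}Q\right|,\qquad\Delta y=y(v_1)-y(v_0).$$

We say that $y$ is

- *flat* if $\delta(y)\lesssim u$;
- *smooth* if $y(v_k)=y(v_0)(1-\theta k+\tilde O(u))$ for some $\theta\lesssim u$;
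- *rigid* if $y(v_0)=s_y(Q+h_y)$, where $s_y$ is simple, $h_y$ is a fixed rational with small denominator, and $Q+h_y\asymp2^p$.

Flat variables and primary variables are smooth. A primary $w$ has $\delta(w)\lesssim u(1+|\kappa|)$. The inputs are flat and rigid, with $h_z=0$ and $h_x=1/5$. By (F2), a rigid variable is long at $v_0$.

An *initial range* is a range $0\le k\le k_1$ with $k_1\gtrsim2^p$. On some initial range, the values of a smooth $y$ are multiples of $g_y=\operatorname{ulp}(y(v_0))/2$. Its *steps* $y(v_{k+1})-y(v_k)$ are then small integer multiples of $g_y$.

If $\alpha a+\beta b$ vanishes at $v_0$, where both terms have magnitude $X\neq0$, then at every test point

$$|\alpha a+\beta b|\le X(\delta(a)+\delta(b)). \tag{5}$$

We will use two criteria for rigidity.

**(R1)** A primary variable with $\kappa\gtrsim2^p$ is rigid, with $h_y=\kappa+\tilde O(1)$.

**(R2)** A primary or flat variable with constant steps on an initial range is rigid.

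In both cases $y(v_k)=\sigma(z_k+\kappa+\tilde O(1))$, where we take $\kappa=0$ for a flat variable. In (R1), $3\sigma/u$ is a small integer. In (R2), the step equals $-3\sigma(1+\tilde O(u))$ and is a small multiple of $g_y$. Either way $\sigma=s(1+\tilde O(u))$ with $s$ simple.

By the table, either $\kappa=O(1)$, or $u/3\le|\sigma|\le1$ and $s$ is fixed. So $\kappa$ is within $\tilde O(1)$ of a fixed number, and the same holds for $y(v_0)/s-Q$. The latter has a small denominator because $g_y\asymp s$. It can thus be fixed, which proves both criteria.

### E. Locating the zero

We show that, after reordering the instructions, one of the following two situations occurs.

**(Z)** We have $y_2(v_0)=0$ and $0<|y_2(v_1)|\lesssim u\max_k|y_2(v_k)|$.

**(N)** We have $y_2(v_0)\ne0$. The third instruction depends on the first two and is a combination $\circ(\alpha y_2+\beta w)$, with $w\in\{x,z,y_1\}$. For some $\lambda\ne0$ and all $k\ge0$,

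$$\alpha y_2(v_k)+\beta w(v_k)=\lambda k\,(1+\tilde O(u)). \tag{6}$$

Moreover, either **(N1)** $\lambda=\pm1/Q$, or **(N2)** some $t\in\{y_1,y_2\}$ has $t(v_0)=\pm\varepsilon Q(1+\tilde O(u))$.

By (3), the output $y$ satisfies $y(v_0)=-\varepsilon Q(1+\tilde O(u))$, and $y(v_k)=(k/Q)(1+\tilde O(u))$ for $k\ge1$. Call a quantity *negligible* if it is at most $2^{-p^2+O(p)}$ in magnitude at all test points.

Call a variable *stable* if neither it nor any result on which it depends vanishes at $v_0$. By (F1) and induction, a stable variable never exceeds $2^{O(p)}$ times its magnitude at $v_0$. The output is therefore not stable, so some result vanishes at $v_0$. That result is neither primary nor the output.

*a) Every result vanishing at $v_0$ depends on at least two others.* Then $y_3(v_0)=0$, and $y_1,y_2$ are stable. The third instruction combines $y_2$ with some $w$, and the fourth combines $y_3$ with a stable variable. The stable term equals $-\varepsilon Q(1+\tilde O(u))$ at $v_0$, so it is negligible. The other term is therefore $(k/Q)(1+\tilde O(u))$, which gives (6). If $y_3$ is the addend, we have (N1). Otherwise the negligible term is the addend. It cannot be an input, so we have (N2).

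*b) Some result vanishing at $v_0$ depends on exactly one other.* Move these two instructions to the front, so that $y_2(v_0)=0$. If the third instruction does not use $y_2$, then the fourth combines $y_2$ and $y_3$; in that case $y_3(v_0)\neq0$ and $y_3$ is stable. So in all cases the output has the form

$$y=\circ(\alpha y_3+\beta y_2+t),\qquad\text{where }\alpha=0\text{ or }y_3=\circ(\gamma y_2+t').$$

Here $t$ and $t'$ are multiples, possibly zero, of stable variables, and the last instruction has at most two nonzero terms.

Looking at $v_0$ and using (F1), we see that $t$ and $\alpha t'$ are negligible. Up to a negligible quantity, the exact value rounded by the last instruction thus differs from $(\alpha\gamma+\beta)y_2$ by at most $u|\alpha\gamma y_2|$. In particular $y_2(v_1)\ne0$.

If $|\alpha\gamma+\beta|\ge2u|\alpha\gamma|$, then $(\alpha\gamma+\beta)y_2(v_k)\asymp k/Q$ for $k\ge1$, which gives (Z). Otherwise the last instruction combines $y_2$ and $y_3$, and $1\asymp y(v_{k_*})\lesssim u\beta y_2(v_{k_*})$. By (F2), $y(v_1)$ is long, so (F1) gives $\beta y_2(v_1)\lesssim1$. This is (Z) again.

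### F. Situation (Z) is impossible

Here $y_2=\circ(ca\pm b)$, where one operand is $y_1$ and the other is an input $w$. Let $X=|b(v_0)|$, and let $\kappa$ be the offset of $y_1$. By (5) and (Z),

$$0<|y_2(v_1)|\lesssim u^2X(1+|\kappa|).$$

Suppose $\kappa\gtrsim2^p$. By (R1), $y_1$ is rigid with $h_{y_1}\asymp2^p$. Both operands are then long at $v_0$. By (F3), the ratio $(Q+h_{y_1})/(Q+h_w)$ is simple, hence fixed. As $h_{y_1}\ne h_w$, this determines $Q$, a contradiction.

Otherwise $|y_2(v_1)|\le\mu uX$ with $\mu=2^{-\nu p}$ for some $\nu>0$. By (F1), $m=\operatorname{odd}(c)\gtrsim1/\mu$. By (F3), $a(v_0)$ is not long, so $b=w$ and $m$ divides $P$ or $Q$.

Now $X\asymp2^p$, so $c\,\Delta a\pm\Delta b=\tilde O(\mu)$. Here $\Delta b\in\{-3,-5\}$, and $\Delta a$ is a small multiple of a power of two. Hence $m=A(1+\tilde O(\mu))$ for a simple, fixed $A\gtrsim1/\mu$. The number of positive integers below $2^p$ with such a divisor is at most

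$$\sum_m\frac{2^p}m\lesssim2^p\Big(\mu+\frac1A\Big)\ll2^p,$$

a contradiction.

### G. Situation (N) is impossible

Let $c_3$ be the constant of the third instruction, and set $X=|\alpha y_2(v_0)|=|\beta w(v_0)|$. We say that the second instruction *cancels* if it is a combination $\circ(ca\pm b)$ of $y_1$ and an input, and

$$D=|b(v_0)/y_2(v_0)|\gg1.$$

If it does not cancel, then $y_2$ is smooth, and either $y_2$ is primary or $\delta(y_2)\lesssim u+\delta(y_1)$. Whenever $y_2$ is smooth, (6) at $k=0,1$ gives $\lambda\lesssim uX$.

*a) If the second instruction cancels, then $y_1$ is rigid, $\lambda\lesssim uDX$ and $D\lesssim2^p$. If also $y_1$ is flat, then $\lambda\lesssim u^2DX$.*

Let $S=\alpha(ca\pm b)+\beta w$. By (6),

$$S(v_k)=\lambda k(1+\tilde O(u))+O(uX). \tag{7}$$

The three terms of $S$ are smooth and of size $\lesssim DX$. Taking $k=0,1$ gives $\lambda\lesssim uDX$. If $y_1$ is flat, all three terms are flat, and taking $k=0,k_*$ gives $\lambda\lesssim u^2DX$.

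Next, $S$ is $\omega y_1$ plus an affine function of $k$, where $\omega y_1(v_0)\asymp DX$. By (7), the integer $y_1(v_k)/g_{y_1}$ is within $\tilde O(uk+1/D)$ of an affine function of $k$. On an initial range this error is below $1/4$, so the second differences vanish. By (R2), $y_1$ is rigid.

Both $a$ and $b$ are now rigid. Write $c=n2^e$, with $n$ an integer and $2^{p-1}\le|n|<2^p$. Set

$$E=\frac{ca(v_0)\pm b(v_0)}{2^es_a}=n(Q+h_a)+\gamma(Q+h_b).$$

The number $\gamma$ is simple and $\gamma\asymp2^p$, so it is fixed and has a small denominator. Also $E\asymp2^{2p}/D$, and $E$ has a small denominator. With $\Gamma=\gamma(h_a-h_b)$, we have

$$(n+\gamma)(Q+h_a)=E+\Gamma. \tag{8}$$

The number $\Gamma$ is fixed, and it is either zero or $\gtrsim2^p$. If $D\gg2^p$, then $E\ll2^p$, so the right side of (8) is nonzero and has $\ll2^p$ possible values. After clearing denominators, (F4) leaves $\ll2^p$ values of $Q$. Hence $D\lesssim2^p$.

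*b) If $y_2$ is smooth and $\lambda\ll uX$, then $y_2$ and $w$ have constant steps on an initial range.*

Write these steps as $i_kg_{y_2}$ and $j_kg_w$, with small integers $i_k,j_k$. By (6),

$$\alpha g_{y_2}i_k+\beta g_wj_k=\lambda\big(1+\tilde O(u(k+1))\big). \tag{9}$$

Since $\alpha g_{y_2}\asymp uX\gg\lambda$, eliminating $\beta g_w$ gives $i_kj_0-i_0j_k=0$. So $(i_k,j_k)$ is a multiple of the nonzero vector $(i_0,j_0)$, by a ratio of small integers. By (9) that ratio is $1+\tilde O(u(k+1))$, so it equals 1 on an initial range.

*c) The variables $y_2$ and $w$ are not both flat.*

If they were, (5) at $k_*$ would give $\lambda\lesssim u^2X$. By b) and (R2), both would be rigid, so $c_3$ would be short by (F3). Then (F1) at $v_1$ would give $X\lesssim2^p\lambda\lesssim uX$, which is absurd.

*d) We may assume that $w$ is rigid.*

This is clear if $w$ is an input, and it follows from a) if the second instruction cancels. So let $w=y_1$, with no cancellation. If $\lambda\ll uX$, apply b) and (R2).

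Otherwise, (5) at $k_*$ gives $\delta(y_1)+\delta(y_2)\gtrsim1$. Then either $\delta(y_1)\gtrsim1$, or $y_2$ is primary and $\delta(y_2)\gtrsim1$. The variable concerned has $\kappa\gtrsim2^p$ and is rigid by (R1). If it is $y_2$, the first two instructions are independent and we exchange them.

*e) Case (N2).*

By (F2), $t(v_0)$ is long. However, $t$ is not rigid. If it were, we would have $Q+h_t=s\sqrt2\,Q+\tilde O(1)$ for a fixed ratio $s$ of small integers. Since $s\sqrt2-1=(2s^2-1)/(s\sqrt2+1)\gtrsim1$, this would leave only $2^{o(p)}$ values of $Q$.

If $t=y_2$, both operands of the third instruction are long at $v_0$, and (F3) makes $t$ rigid. So $t=y_1$. Since $w$ is rigid, it is an input, and so the second instruction uses $y_1$. That instruction does not cancel, by a).

As $y_1(v_0)$ is tiny, (4) shows that $y_1$ is a scaling of an input, hence flat. Then $y_2$ and $w$ are both flat, which contradicts c).

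In the remaining case (N1), $y_3(v_1)$ is long by (F2). Applying (F1) at $v_1$ gives

$$X\lesssim\operatorname{odd}(c_3)\,u. \tag{10}$$

*f) Case (N1) with $c_3$ short.*

Here $X\lesssim u\asymp\lambda$, so $y_2$ is not smooth and the second instruction cancels. By a), $D\asymp2^p$, and hence $E\asymp2^p$.

Since $y_2(v_0)$ is a simple multiple of $w(v_0)$, we have $E=\gamma'(Q+h_w)+\tilde O(1)$ with $\gamma'$ simple and $\gamma'\asymp1$. So $E=\gamma'Q+h'$, where $\gamma'$ and $h'$ are fixed and have small denominators. Equation (8) becomes

$$(n+\gamma-\gamma')(Q+h_a)=\Gamma+h'-\gamma'h_a .$$

The right side is fixed, so by (F4) it must be zero. Thus $n$ is fixed.

Now use (7) at $k=0,1$, together with $\beta\Delta w\lesssim uX\lesssim u\lambda$. We obtain

$$\alpha(c\,\Delta a\pm\Delta b)=\pm\frac{1+\tilde O(u)}Q .$$

Here $\alpha$ is simple, $\Delta a/g_a$ and $\Delta b/g_b$ are small integers, and $cg_a/g_b\asymp1$. Since $n$ is fixed, the left side has $2^{o(p)}$ possible values up to a power of two. So $Q$ has $2^{o(p)}$ possible values, a contradiction.

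*g) Case (N1) with $c_3$ not short.*

Since $w(v_0)$ is long, (F3) shows that $c_3$ multiplies $y_2$, so $\beta=\pm1$. By (10), $X=|w(v_0)|\lesssim1$, and therefore $w=y_1$.

We claim that $X\gtrsim1$. If $y_1$ is a combination, this is (4). If $y_2$ is smooth, it follows from $u\asymp\lambda\lesssim uX$. Otherwise $y_1$ is flat and the second instruction cancels, so a) gives $\lambda\lesssim u^2DX\lesssim uX$ again.

Thus $X\asymp1$. By (10), $c_3$ is long, and by (F3), $y_2(v_0)$ is short. Equation (6) gives $\Delta y_2/y_2(v_0)\lesssim u$. As $\Delta y_2$ is a multiple of $g_{y_2}$, this ratio is either zero or a simple number $\asymp u$, so it is fixed. The numbers $\Delta w$ and $s_w\asymp u$ are fixed as well. By (6),

$$\pm\frac{1+\tilde O(u)}Q=\Delta w-s_w(Q+h_w)\frac{\Delta y_2}{y_2(v_0)} .$$

So $1/Q$ agrees with a fixed affine function of $Q$ to within $\tilde O(u^2)$.

Take three remaining values $Q_1<Q_2<Q_3$. The second divided difference of $1/Q$ is $1/(Q_1Q_2Q_3)\asymp u^3$, so $(Q_2-Q_1)(Q_3-Q_2)\lesssim2^p$. Choosing the least, median and greatest values shows that only $\tilde O(2^{p/2})$ values remain. This last contradiction proves Theorem 4.

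## VI. Conclusions

Five instructions give a reduced argument with relative error at most $6\cdot2^{-p}$ for every real constant. Three are enough for at least seven eighths of the constants in $[1,2)$. The worst case of $C$ affects only the choice of the stored constants, and not the length of the program or its error bound. On IEEE-754 hardware, Theorem 3 applies as long as neither the constants nor the computation underflow or overflow.

In large precisions, four instructions cannot do the same. For linear programs, the proof finds a bad input among the test points themselves. These are genuine reduction inputs, since $z_k$ is the integer nearest to $x_k/C$ and $z_k<2^{p-2}$. Scaled inputs are needed only to rule out products of variables and additive constants.

The lower bound has limits. It is asymptotic, uses the unbounded exponent range, and gives no value for $p_0$, so it makes no claim about a particular IEEE-754 format. It does not cover divisions, branches or table lookups. We do not claim that the factor 6 is best possible. Unlike the proofs of [2], ours have not been machine-checked.
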